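# The Bit Complexity of Online Decentralized Kernel Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a network observe noisy values of an unknown function along arbitrary input streams, and each must maintain a model that predicts well on all the streams. We determine how many bits this takes, up to logarithmic factors, for every kernel spectrum. Let $d_n$ be the statistical dimension of the spectrum at sample size $n$. On a fixed network, the best possible regret over $T$ slots is $\tilde\Theta(d_T)$. We prove that any attainable regret $R$ costs $\tilde\Theta(d_{T/R}^2)$ bits per agent, in the worst case over kernels with that spectrum. For eigenvalues decaying as $j^{-\alpha}$, the minimax regret with $B$ bits is therefore $\tilde\Theta(T^{1/(\alpha+1)}+TB^{-(\alpha+1)/2})$. Optimal regret then costs $\tilde\Theta(T^{2\alpha/(\alpha+1)^2})$ bits, polynomially more than $d_T$ and polynomially less than $d_T^2$. For every spectrum, $\tilde O(T^{2/3})$ bits suffice, and this exponent is best possible. The upper bound comes from a quantized and censored random feature algorithm. The lower bound holds for all interactive randomized protocols and all forms of predictor.

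**Index Terms.** Decentralized online kernel learning, communication complexity, random features, quantization, communication censoring, minimax regret.

## I. Introduction

Kernel methods let a network learn a nonlinear function from streaming data, but their models grow with the data and are expensive to exchange. Random features [2] give the agents a common parametrization [3], and quantization [4] and censoring [5] reduce the traffic further. Xu, Wang, Chen and Tian [1] combine all three in QC-ODKLA. They state an $O(\sqrt T)$ regret bound within a fixed feature space and report large savings in experiments. Their analysis does not bound the number of transmissions below $T$. The question behind their work thus remains: how many bits does accurate online kernel learning need?

Existing upper bounds give partial answers. Kamp et al. [6] relate the communication of a kernel protocol to its loss. For the related problem of kernel bandits with arbitrary contexts, Li et al. [7] exchange $O(N^2\gamma^3)$ real numbers among $N$ agents, where $\gamma$ is the information gain. Decentralized online linear regression can be solved by gossiping sufficient statistics [8]. Optimal regret is also known for decentralized online convex optimization with a given compressor [9]. None of these results identifies the total number of bits that a kernel requires.

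The known lower bounds are of two kinds. Those for identically distributed data are linear in the relevant dimension [10], [12], and in that setting sketching also gives dimension-free protocols [11]. Quadratic bounds are known for finite-dimensional batch problems in which the parties must output a weight vector [13], [14]. It is natural to expect that online kernel learning costs either the effective dimension or its square. We show that for polynomially decaying spectra it costs neither.

Let $\mu_1\ge\mu_2\ge\dots\ge0$ be the spectrum, normalized to sum to one. Put

$$
w_k^2=\sum_{j>k}\mu_j,\qquad d_n=\min_{k\ge0}\big(k+w_k\sqrt n\big). \tag{1}
$$

Then $1\le d_n\le\sqrt n$. This is a form of the statistical dimension of kernel regression with $n$ samples [15]. Our contributions are as follows.

- We give an algorithm that uses $\tilde O(d_n^2)$ bits per agent over the entire horizon. Its regret is $O(N(T/n+D+d_T\log T))$ on every connected graph of diameter $D$.
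- For every spectrum, we give a shift-invariant kernel on which $\tilde\Omega(d_n^2)$ bits are needed to bring the regret below a constant times $NT/n$. This holds even without label noise.
- Together, these results determine the whole trade-off between regret and bits on a fixed network, up to logarithms.

Section II describes the communication model and the tools, and Section III states the problem. Section IV constructs the algorithm, and Section V gives both bounds. Section VI evaluates them for specific spectra, and Section VII concludes.

**Notation.** $C$ and $c$ are positive absolute constants. $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide powers of $\log(NT)$. The vectors $e_i$ form the standard basis. Unless stated otherwise, rounding is toward zero.

## II. Preliminaries

### A. Network and communication models

**Network model.** There are $N\ge2$ agents on a known, connected, undirected graph of diameter $D$. Fix a rooted spanning tree of depth at most $D$. As in [1], the agents share a random seed.

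**Communication model.** There are $T\ge2$ synchronous slots. In each slot, an agent first sends each neighbor either a nonempty bit string or nothing. It then commits to a model, and finally observes a new sample. Its actions may depend on its past data, the messages received so far, the seed and private coins. Silence, computation and the seed are free. Bits are counted once for each link they cross.

### B. Random feature mapping

For a separable Hilbert space with a fixed orthonormal basis, a *Gaussian feature* is the random linear map $Z(v)=\sum_j\zeta_jv_j$, where the $\zeta_j$ are independent standard normal variables. Composed with the feature map of a kernel, it is a sample path of the corresponding Gaussian process. For fixed $u,v$,

$$
\mathbb E[Z(u)Z(v)]=\langle u,v\rangle,\qquad \operatorname{Var}[Z(u)Z(v)]\le2\|u\|^2\|v\|^2. \tag{2}
$$

All such features are generated from the shared seed.

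### C. Two facts on online regression

**Fact 1** ([16]). For every kernel and $\lambda>0$, there is an online forecaster $\hat y_t$ with the following property. For all labels $|y_t|\le1$ and all $f$ in the reproducing kernel Hilbert space (RKHS),

$$
\sum_t(\hat y_t-y_t)^2\le\sum_t(f(x_t)-y_t)^2+\lambda\|f\|^2+\ln\det(I+K/\lambda),
$$

where $K$ is the kernel matrix of the inputs.

**Fact 2** ([17]). Given vectors $h_i$, labels $Y_i$ and weights $\omega_i>0$, let

$$
A_i=I+\sum_{l<i}\omega_lh_lh_l^\top,\qquad \hat Y_i=\sum_{l<i}\omega_l(h_i^\top A_i^{-1}h_l)Y_l .
$$

Then

$$
\sum_i\frac{\omega_i\|Y_i-\hat Y_i\|^2}{1+\omega_ih_i^\top A_i^{-1}h_i}
=\min_W\Big\{\|W\|_F^2+\sum_i\omega_i\|Wh_i-Y_i\|^2\Big\}
\le\sum_i\omega_i\|Y_i\|^2 .
$$

The published identity has scalar labels and unit weights. The form above follows by scaling sample $i$ by $\sqrt{\omega_i}$ and summing over the coordinates of the labels.

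## III. Problem Statement

Let $\kappa(x,x')=\langle\phi(x),\phi(x')\rangle$ be a known kernel with $\phi:\mathcal X\to\ell^2$. An *instance* consists of:

- a target $f^\star=\langle\theta,\phi(\cdot)\rangle$ with $\|\theta\|\le1$;
- arbitrary inputs $x_{i,t}$, fixed before the seed is drawn;
- independent labels $y_{i,t}\in[-1,1]$ with means $f^\star(x_{i,t})$.

This is the observation model of [1], without the requirement that the inputs be identically distributed.

In slot $t$, agent $j$ commits to a function $f_{j,t}:\mathcal X\to\mathbb R$, which need not belong to the RKHS. The *network regret* is

$$
\mathcal R(T)=\max_j\;\mathbb E\sum_{t=1}^T\sum_{i=1}^N\big(f_{j,t}(x_{i,t})-f^\star(x_{i,t})\big)^2. \tag{3}
$$

This is the expected excess square loss of the worst agent's model on the data of the whole network. The regret in [1] evaluates each model only on its owner's data, so local learning already makes it sublinear without communication. Definition (3) requires the agents to learn a common function. When all agents hold the same model, as they do in our algorithm, the two ways of evaluating the models coincide.

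A protocol has *cost* $B$ if, on every instance, the expected total number of bits sent is at most $NB$. We seek the smallest worst-case regret at a given cost.

## IV. Algorithm Development

We first construct a code that pays polylogarithmically many bits per sample, in any dimension. We then show how to censor all but $\tilde O(d_n^2)$ samples. Fix an integer $2\le n\le T$.

### A. A multiscale random feature code

Consider pairs $(a_\tau,b_\tau)$ for $\tau=1,\dots,\nu$, where $\nu\le n$. Each $a_\tau$ is a unit vector in a Hilbert space $\mathcal W$, each $b_\tau$ is real, and each pair is known to one agent.

Encoding each gradient once with a few random features would let the encoding errors accumulate. We instead give each message a limited lifetime and re-encode sums of gradients over dyadic intervals. Longer intervals receive slightly smaller step sizes, which will pay for the encoding errors.

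Let $J=\lceil\log_2(n+1)\rceil$, and let $2^{\ell(\tau)}$ be the largest power of two dividing $\tau$. The sets

$$
I_\tau=\{\tau-2^{\ell(\tau)}+1,\dots,\tau\},\qquad I_\tau^+=\{\tau+1,\dots,\tau+2^{\ell(\tau)}\}
$$

are the two halves of a dyadic interval. Define

$$
\eta_\ell=\frac{2-\ell/J}{6},\qquad L_\tau=4J\,2^{\ell(\tau)},\qquad \delta=\frac1{NJ\sqrt n}.
$$

Message $\tau$ consists of numbers $Q_{\tau,l}$ attached to fresh Gaussian features $Z_{\tau,l}$, for $l\le L_\tau$. The predictor for pair $\sigma$ is

$$
F_\sigma(v)=-\sum_{\tau:\,\sigma\in I_\tau^+}\frac{\eta_{\ell(\tau)}}{L_\tau}\sum_{l=1}^{L_\tau}Q_{\tau,l}Z_{\tau,l}(v). \tag{4}
$$

The outer sum has at most $J$ terms.

**Algorithm 1** (processing pair $\tau$).

1. The holder stores $a_\tau$ and the residual $r_\tau=F_\tau(a_\tau)-b_\tau$.
2. For each $l\le L_\tau$, every agent sums $r_\sigma Z_{\tau,l}(a_\sigma)$ over its own pairs $\sigma\in I_\tau$. It rounds the result to a multiple of $\delta$.
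3. The rounded values are added exactly along the tree. The root distributes the totals $Q_{\tau,l}$.

Writing $G_\tau=\sum_{\sigma\in I_\tau}r_\sigma a_\sigma$, we have

$$
|Q_{\tau,l}-Z_{\tau,l}(G_\tau)|\le N\delta,\qquad \sum_{\tau\le\nu}L_\tau\le4J^2\nu. \tag{5}
$$

### B. Censoring with a public dictionary

**Local denoising.** Each agent runs the forecaster of Fact 1 on its own stream, with $\lambda=1+w_{k'}\sqrt T$, where $k'$ attains $d_T$. It clips each prediction to $[-1,1]$ and rounds it to a multiple of $n^{-1/2}$. The result $z_{i,t}$ replaces the label $y_{i,t}$.

**Frames.** Divide time into frames of $P=\max\{4D,\lceil T/n\rceil\}$ slots. Two independent copies of the procedure below serve the odd and the even frames. Each copy communicates while the other predicts. In a final incomplete frame, all agents predict zero.

In the $s$th frame of a copy, the seed selects one of the $NP$ samples uniformly. Call it $(x_s,z_s)$. Each copy sees at most $n$ selected samples.

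**Head and tail.** Let $k$ attain $d_n$, and set

$$
w^2=w_k^2+1/n,\qquad m=\max\{1,\lceil k\log_2(1+n)\rceil\}.
$$

The *head* $h(x)\in\mathbb R^k$ consists of the first $k$ coordinates of $\phi(x)$, rounded to multiples of $(kn)^{-1/2}$. It is empty if $k=0$. The *tail* is $g(x)=\phi(x)-(h(x),0)$.

Draw a sketch $Sv=m^{-1/2}(Z_1(v),\dots,Z_m(v))$ from independent Gaussian features on $\ell^2$. Write $h_s=h(x_s)$, and let $\psi_s$ be $Sg(x_s)$ rounded to multiples of $w/m$.

**Dictionary.** Let $\mathcal S_s$ be the set of earlier indices $i$ whose triples $(h_i,\psi_i,z_i)$ have been published. Define

$$
A_s=I+\sum_{i\in\mathcal S_s}\frac{h_ih_i^\top}{p_i},\qquad p_s=h_s^\top A_s^{-1}h_s .
$$

Work in $\mathcal W=\mathbb R^k\oplus\ell^2\oplus\mathbb R^m\oplus\mathbb R^n$. Represent inputs and dictionary entries by

$$
q(x)=\big(h(x),g(x),0,0\big),\qquad v_i=\big(h_i,0,\psi_i,\sqrt{p_i+w^2}\,e_i\big).
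$$

The true tails of dictionary entries are not public. Their sketches therefore occupy a separate block, whose coefficients will be learned as extra unknowns.

Let $\Theta_s$ be the minimum-norm solution of $\langle\Theta,v_i\rangle=z_i$ for $i\in\mathcal S_s$. Let $q_s(x)$ be the component of $q(x)$ orthogonal to these $v_i$. Every agent can compute $\Theta_s$ and the map $q_s$.

**Algorithm 2** (frame $s$ of one copy).

1. All agents use the model $f_s(x)=\langle\Theta_s,q(x)\rangle+F(q_s(x))$, where $F$ is the current predictor of Algorithm 1.
2. After the frame, the holder of $(x_s,z_s)$ publishes $(h_s,\psi_s,z_s)$ with probability $p_s$.
3. Independently, with probability $\pi_s=\|q_s(x_s)\|^2$, it announces a new step of Algorithm 1. The pair for that step, which stays with the holder, is
$$
a=q_s(x_s)/\sqrt{\pi_s},\qquad b=\big(z_s-\langle\Theta_s,q(x_s)\rangle\big)/\sqrt{\pi_s}.
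$$
4. If neither event occurs, this copy sends nothing.

An announcement travels to the root and back, and so do the sums of Algorithm 1. This takes at most $4D\le P$ slots.

**Remark 1.** Several ingredients are borrowed. Fresh random features for gradient steps appear in [19], dyadic aggregation in [20], and sampling by online leverage scores in [21]. Interleaving copies to absorb delay is from [22], and splitting a kernel into a head and a tail is used in [18]. The rate here comes from the step sizes in (4) and the separate block for sketched tails. Together they confine the quadratic cost to $k\le d_n$ directions.

## V. Regret Analysis

**Assumption V.1.** For all $k\ge0$ and $x\in\mathcal X$, we have $\sum_{j>k}\phi_j(x)^2\le w_k^2$.

Up to a constant rescaling, this holds for every Mercer kernel with eigenvalues $\mu_j$ and uniformly bounded eigenfunctions. Because rounding is toward zero, it gives $\|q(x)\|\le1$ and $\|g(x)\|\le w$. In particular, $p_s$ and $\pi_s$ lie in $[0,1]$.

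We first analyze the code.

**Lemma V.2.** For every fixed sequence of pairs and every $\Theta\in\mathcal W$, Algorithm 1 satisfies

$$
\mathbb E\sum_\sigma r_\sigma^2\le12\|\Theta\|^2+6\sum_\sigma\big(b_\sigma-\langle\Theta,a_\sigma\rangle\big)^2+1 .
$$

*Proof.* Pad the sequence to length $2^J$ with zero residuals. For $0\le\ell\le J$, let

$$
E_\ell=\sum_{I}\Big\|\sum_{\sigma\in I}r_\sigma a_\sigma\Big\|^2,
$$

where $I$ ranges over the dyadic intervals of length $2^\ell$. Thus $E_0=\sum_\sigma r_\sigma^2$. All moments below are finite, since the variables are bounded by polynomials in finitely many Gaussians.

Let $W_\sigma=-\sum_{\tau:\sigma\in I_\tau^+}\eta_{\ell(\tau)}G_\tau$. The inner products between the sums over sibling intervals of length $2^\ell$ add up to $(E_{\ell+1}-E_\ell)/2$. Hence

$$
\sum_\sigma r_\sigma\langle W_\sigma,a_\sigma\rangle
=-\sum_{\ell<J}\frac{\eta_\ell}{2}(E_{\ell+1}-E_\ell)
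=\frac{E_0}6-\frac1{12J}\sum_{\ell=1}^JE_\ell-\frac{E_J}{12}.
$$

Also $-\sum_\sigma r_\sigma\langle\Theta,a_\sigma\rangle\le E_J/12+3\|\Theta\|^2$. Therefore

$$
\sum_\sigma r_\sigma\langle W_\sigma-\Theta,a_\sigma\rangle\le\frac{E_0}4-\frac1{12J}\sum_{\ell=0}^JE_\ell+3\|\Theta\|^2. \tag{6}
$$

Write $F_\sigma(a_\sigma)=\langle W_\sigma,a_\sigma\rangle+\xi_\sigma+\xi'_\sigma$. Here $\xi_\sigma$ is the error that (4) would have with $Z_{\tau,l}(G_\tau)$ in place of $Q_{\tau,l}$, and $\xi'_\sigma$ is the remaining rounding error. With $u_\sigma=b_\sigma-\langle\Theta,a_\sigma\rangle$, we have

$$
\langle W_\sigma-\Theta,a_\sigma\rangle=r_\sigma-\xi_\sigma-\xi'_\sigma+u_\sigma .
$$

By Young's inequality, the left side of (6) is at least $E_0/2-\frac32\sum_\sigma(\xi_\sigma^2+\xi_\sigma'^2+u_\sigma^2)$. So

$$
\frac{E_0}4+\frac1{12J}\sum_{\ell=0}^JE_\ell\le3\|\Theta\|^2+\frac32\sum_\sigma(\xi_\sigma^2+\xi_\sigma'^2+u_\sigma^2). \tag{7}
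$$

The vector $G_\tau$ depends only on the features of earlier messages. The contributions of different messages to $\xi_\sigma$ are therefore martingale differences. Message $\tau$ is used for at most $2^{\ell(\tau)}$ pairs, and $\eta_\ell\le1/3$. By (2),

$$
\mathbb E\sum_\sigma\xi_\sigma^2\le\sum_\tau2^{\ell(\tau)}\frac{2\,\mathbb E\|G_\tau\|^2}{9L_\tau}\le\frac1{18J}\sum_{\ell=0}^J\mathbb EE_\ell .
$$

In expectation, this term is absorbed by the second term on the left of (7). By (5), $\mathbb E\xi_\sigma'^2\le(JN\delta/3)^2=1/(9n)$. Taking expectations in (7) and multiplying by four proves the claim. ∎

The next lemma shows that few samples survive censoring, and that censoring preserves accuracy.

**Lemma V.3.** Under Assumption V.1, fix the selected samples of one copy and put $\Lambda=\sum_s(z_s-f^\star(x_s))^2$. Let $\mathcal S$ be the final dictionary and $\nu$ the number of steps of Algorithm 1. Then

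$$
\mathbb E|\mathcal S|\le m,\qquad \mathbb E\nu\le m+13nw^2,
$$

$$
\mathbb E\sum_\sigma r_\sigma^2\le\mathbb E\sum_s(f_s(x_s)-z_s)^2\le145+42\Lambda .
$$

*Proof. Dictionary size.* Each publication doubles $\det A_s$. The final matrix $A$ has expectation $I+\sum_sh_sh_s^\top$. Concavity of $\log\det$ gives

$$
\mathbb E\sum_sp_s=\mathbb E|\mathcal S|=\mathbb E\log_2\det A\le k\log_2(1+n)\le m .
$$

*Number of steps.* Fix $s$, and let $\beta_i=h_s^\top A_s^{-1}h_i/p_i$ for $i\in\mathcal S_s$. Then

$$
h_s-\sum_i\beta_ih_i=A_s^{-1}h_s,\qquad \|A_s^{-1}h_s\|^2+\sum_ip_i\beta_i^2=p_s .
$$

For every index, published or not, define $Y_s=(\psi_s,we_s)$. Then $\mathbb E\|Y_s\|^2\le2w^2$. With $\hat Y_s=\sum_i\beta_iY_i$,

$$
\pi_s\le\Big\|q(x_s)-\sum_i\beta_iv_i\Big\|^2=p_s+\|g(x_s)\|^2+\|\hat Y_s\|^2. \tag{8}
$$

Apply Fact 2 to the published indices, with weights $1/p_i$. Every denominator equals two. Given $S$ and the earlier coins, index $s$ is published with probability $p_s$. Taking expectations therefore yields

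$$
\sum_{s:\,h_s\ne0}\mathbb E\|Y_s-\hat Y_s\|^2\le2\sum_s\mathbb E\|Y_s\|^2\le4nw^2 .
$$

If $h_s=0$, then $\hat Y_s=0$. Thus $\sum_s\mathbb E\|\hat Y_s\|^2\le12nw^2$. Summing (8) gives the bound on $\mathbb E\nu=\mathbb E\sum_s\pi_s$.

*Accuracy.* Let $\theta_{\le k}$ be the first $k$ coordinates of $\theta$. Define

$$
\rho_i=z_i-\langle\theta_{\le k},h_i\rangle-\langle S\theta,\psi_i\rangle,\qquad
\Theta=\Big(\theta_{\le k},\ \theta,\ S\theta,\ \sum_{i\in\mathcal S}\frac{\rho_i\,e_i}{\sqrt{p_i+w^2}}\Big).
$$

Then $\langle\Theta,q(x)\rangle=f^\star(x)$ for all $x$, and $\langle\Theta,v_i\rangle=z_i$ for all $i\in\mathcal S$. Consequently $\Theta_s$ is the projection of $\Theta$ onto the span of $\{v_i:i\in\mathcal S_s\}$, and

$$
f^\star(x)=\langle\Theta_s,q(x)\rangle+\langle\Theta,q_s(x)\rangle. \tag{9}
$$

To bound $\|\Theta\|$, write $g_i=g(x_i)$ and

$$
\rho_i=\big(z_i-f^\star(x_i)\big)+\big(\langle\theta,g_i\rangle-\langle S\theta,Sg_i\rangle\big)+\langle S\theta,Sg_i-\psi_i\rangle .
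$$

By (2) and the rounding precision, the last two terms have second moments at most $2w^2/m$ and $w^2/m$. The set $\mathcal S$ and the numbers $p_i$ are independent of $S$. Hence

$$
\mathbb E\|\Theta\|^2\le3+3\,\mathbb E\sum_{i\in\mathcal S}\frac{(z_i-f^\star(x_i))^2}{p_i}+\frac{9\,\mathbb E|\mathcal S|}{m}\le12+3\Lambda .
$$

Neither $\Theta$ nor the pairs given to Algorithm 1 depend on that algorithm's features. We may therefore apply Lemma V.2 conditionally on them. By (9), the pair produced by sample $s$ satisfies

$$
b-\langle\Theta,a\rangle=\frac{z_s-f^\star(x_s)}{\sqrt{\pi_s}},\qquad r=\frac{f_s(x_s)-z_s}{\sqrt{\pi_s}} .
$$

This pair is produced with probability $\pi_s$, by a coin tossed after $f_s$ is determined. It follows that

$$
\mathbb E\sum_{s:\pi_s>0}(f_s(x_s)-z_s)^2=\mathbb E\sum_\sigma r_\sigma^2
\le12(12+3\Lambda)+1+6\,\mathbb E\sum_{s:\pi_s>0}(z_s-f^\star(x_s))^2 .
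$$

When $\pi_s=0$, equation (9) gives $f_s(x_s)=f^\star(x_s)$. Adding these indices completes the proof. ∎

We can now state the two main results.

**Theorem V.4.** Under Assumption V.1, for every connected graph and every integer $2\le n\le T$, Algorithm 2 has cost at most $C\,d_n^2\log^4(Nn)$. On every instance,

$$
\mathcal R(T)\le CN\Big(\frac Tn+D+d_T\log T\Big).
$$

*Proof.* See Appendix A. ∎

For the converse, consider

$$
\kappa_\mu(x,x')=\sum_j\mu_jx_jx'_j=\sum_j\mu_j\cos\frac{\pi(x_j-x'_j)}2,\qquad x,x'\in\{-1,1\}^{\mathbb N}.
$$

This kernel is shift invariant, has eigenvalues $\mu_j$ under the uniform measure, and satisfies Assumption V.1.

**Theorem V.5.** Take any spectrum $\mu$, the kernel $\kappa_\mu$, any connected graph and any $1\le n\le T$.

(a) If a protocol has cost $B$ with $1\le B\le c\,d_n^2/\log(NT)$, then $\mathcal R(T)\ge cNT/n$ on some noiseless instance.

(b) If $d_{NT}\ge4$, then every protocol, whatever its cost, has $\mathcal R(T)\ge c\,d_{NT}$ on some instance.

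*Proof.* See Appendix B. ∎

Part (b) is the standard statistical limit, and part (a) is the new statement. When $T/n\ge D+d_T\log T$, the regret bounds in Theorems V.4 and V.5(a) agree up to a constant, for every network size. Their bit budgets agree up to logarithms.

**Remark 2.** By (2), a *known* target can be described to pointwise mean squared error $O(1/n)$ by $k$ coefficients and $nw_k^2$ random features. The numbers to compare are therefore

$$
\min_k\,(k+nw_k^2)\ \text{ to describe the target},\qquad \min_k\,(k^2+nw_k^2)\asymp d_n^2\ \text{ to learn it online}.
$$

Appendix B explains the gap. The successive models of an accurate agent reveal $\Omega(d_n^2)$ bits about other agents' raw inputs, even if only model parameters are exchanged.

## VI. Examples

Fix the network. Table I follows by substituting (1) into the two theorems, and by using the zero predictor when $B$ is too small for Theorem V.4. The entries are worst-case values over kernels satisfying Assumption V.1, up to logarithms and constants depending on $N$ and $\alpha$.

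**Table I. Minimax regret and the cost of optimal regret.**

| Spectrum | $d_n$ | Regret at cost $B\ge1$ | Cost of regret $\tilde O(d_T)$ |
|---|---|---|---|
| $\mu_j\asymp j^{-\alpha}$, $\alpha>1$ | $n^{1/(\alpha+1)}$ | $T^{1/(\alpha+1)}+TB^{-(\alpha+1)/2}$ | $T^{2\alpha/(\alpha+1)^2}$ |
| $d$ equal eigenvalues, $4\le d\le\sqrt T$ | $\min\{d,\sqrt n\}$ | $d+T/B$ if $B\ll d^2$; $\ d$ if $B\gg d^2$ | $\min\{d^2,T/d\}$ |

**Polynomial decay.** For $\alpha=2$, the optimal regret $T^{1/3}$ costs $T^{4/9}$ bits. A cost linear, quadratic or cubic in $d_T$ would be $T^{1/3}$, $T^{2/3}$ or $T$. In the batch model of [10], the error at small budgets decays as $B^{-\alpha}$. For arbitrary input streams the exponent is $(\alpha+1)/2$.

**Finite dimension.** Until the budget is nearly $d^2$, finite dimension does not improve the term $T/B$. Within a polylogarithmic factor of $d^2$, that term disappears.

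**The worst spectrum.** Taking $n=\lceil T/d_T\rceil$ gives $d_n^2\le\min\{d_T^2,n\}=O(T^{2/3})$. So $\tilde O(T^{2/3})$ bits give regret $\tilde O(d_T)$ for every spectrum. The second row with $d\approx T^{1/3}$ shows that this exponent cannot be lowered.

## VII. Conclusion

Online kernel regression over a network, at average error $1/n$, costs the square of the statistical dimension at sample size $n$. Random features, quantization and censoring attain this cost up to logarithms, and no protocol does better in the worst case.

The result has three limitations. The upper bound allows arbitrary inputs but not adversarial labels. Its statistical term is $Nd_T\log T$, against a lower bound of $d_{NT}$, so the gain from pooling noise in a growing network is not determined. Finally, the lower bound uses high-dimensional inputs, and particular kernels on low-dimensional domains may need fewer bits.

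## Appendix A: Proof of Theorem V.4

*Regret.* The kernel matrix of one agent's inputs is a sum of two positive semidefinite matrices. One has rank at most $k'$ and trace at most $T$. The other has trace at most $Tw_{k'}^2$. As in [18], this gives

$$
\ln\det(I+K/\lambda)\le k'\ln(1+T/\lambda)+Tw_{k'}^2/\lambda .
$$

Take expectations in Fact 1 with $f=f^\star$. Clipping does not increase the error, since $|f^\star|\le1$. Including the rounding error, we obtain

$$
\sum_{i,t}\mathbb E\big(z_{i,t}-f^\star(x_{i,t})\big)^2\le CNd_T\log T+2NT/n. \tag{10}
$$

The values $z_{i,t}$ do not depend on the protocol's randomness. Conditionally on the data and the selections, Lemma V.3 gives, for each copy,

$$
\mathbb E\sum_s(f_s(x_s)-f^\star(x_s))^2\le290+86\Lambda .
$$

A frame's model is independent of the selection made in that frame. So the frame's expected regret is $NP$ times the expected squared error at its selected sample. Likewise, the sum of $NP\,\mathbb E\Lambda$ over both copies is at most the left side of (10). An incomplete frame contributes at most $NP$. Therefore

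$$
\mathcal R(T)\le581NP+86\,(CNd_T\log T+2NT/n),
$$

which is the stated bound.

*Cost.* Every transmitted value is an integer multiple of a public step size. Use a prefix code that spends $O(\log(2+|u|))$ bits on the integer $u$. Fix a copy and a tree link. Let $X$ be the number of integers crossing the link, including announcements, and let $V$ be their largest absolute value.

By (5) and Lemma V.3,

$$
\mathbb EX\le C\big[m(k+m+1)+J^2(m+nw^2)\big]\le Cd_n^2\log^3(2n).
$$

Also $X\le X_0$ always, for some $X_0\le(2n)^C$.

Next, $\mathbb EV\le V_0$ for some $1\le V_0\le(Nn)^C$. For dictionary entries, this follows from the step sizes and $\mathbb E\|\psi_s\|^2\le w^2$. Every integer in Algorithm 1 has absolute value at most

$$
\delta^{-1}\Big(\sum_\sigma r_\sigma^2\Big)^{1/2}\Big(\sum_{\tau,l}\sum_{\sigma\in I_\tau}Z_{\tau,l}(a_\sigma)^2\Big)^{1/2}.
$$

The expectation of this quantity is polynomial in $Nn$, by the Cauchy–Schwarz inequality, Lemma V.3 and $\Lambda\le4n$.

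For every $y>0$, we have $\ln(2+V)\le\ln(2+y)+V/y$. Taking $y=X_0V_0$ gives

$$
\mathbb E[X\ln(2+V)]\le C\log(Nn)\,\mathbb EX+1 .
$$

Summing over both copies and the $N-1$ tree links completes the proof. ∎

## Appendix B: Proof of Theorem V.5

The symbols $k$, $m$, $s$, $u$ and $v$ have new meanings in this appendix.

**Step 1: Grouping coordinates.** We claim that if a positive integer $m$ satisfies $4m\le d_n$, then there are $2m$ disjoint groups of coordinates, each of $\mu$-mass at least $m/n$.

Form consecutive groups, closing each as soon as its mass reaches $m/n$. Suppose that fewer than $2m$ groups close. Let $k<2m$ be the number of eigenvalues that are at least $m/n$. Each closed group after the first $k$ has mass below $2m/n$, and the unclosed remainder has mass at most $m/n$. Hence $w_k^2\le4m^2/n$. This gives $d_n\le k+w_k\sqrt n<4m$, a contradiction.

We use only inputs that are constant on each of the $2m$ groups and equal to one elsewhere. Identify them with vectors $v\in\{-1,1\}^{2m}$. The $\mu$-weighted average of the coordinates in a group of mass $M$ has squared RKHS norm $1/M$. Averages over different groups are orthogonal. So the function $v\mapsto\langle\gamma,v\rangle$ is realized with squared norm at most

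$$
(n/m)\|\gamma\|^2. \tag{11}
$$

**Step 2: A random instance for (a).** For small enough $c$, the hypothesis implies $d_n\ge8$. Let $m$ be the largest power of two not exceeding $d_n/4$. Then $m\ge2$ and $d_n/8<m\le\sqrt n/4$.

Let $H_1,\dots,H_m$ be the rows of a Hadamard matrix. Draw independent uniform signs $s_1,\dots,s_m$. Independently draw uniform bits $u_{i,l}$ for $2\le i\le m$ and $1\le l\le m$, and call their collection $U$. Set $u_{1,l}=0$ and $\varepsilon^2=1/(50n)$. For $0\le k\le m$, define

$$
x^{i,k}=\Big(H_i,\ \big(1-2u_{i,l}\mathbf 1\{l>k\}\big)_{l\le m}\Big),\qquad S_{i,k}=\sum_{l\le k}s_lu_{i,l}.
$$

The label of $x^{i,k}$ is $\varepsilon S_{i,k}\in[-1,1]$. Thus an input displays a suffix of row $i$, while its label is a signed sum of the missing prefix.

One linear function produces all these labels. Let

$$
b_i=\sum_ls_l(u_{i,l}-\tfrac12),\qquad \gamma=\varepsilon\Big(\frac1m\sum_ib_iH_i,\ \frac s2\Big).
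$$

Then

$$
\langle\gamma,x^{i,k}\rangle=\varepsilon\Big(b_i+\tfrac12\sum_ls_l-\sum_{l>k}s_lu_{i,l}\Big)=\varepsilon S_{i,k}.
$$

Since $\mathbb Eb_i^2=m/4$, we have $\mathbb E\|\gamma\|^2=\varepsilon^2m/2$. The bound (11) therefore has expectation $1/100$. Let $\mathcal G$ be the event that it is at most one. Then $\Pr(\mathcal G^c)\le1/100$, and on $\mathcal G$ the target is admissible.

Designate $\lceil N/2\rceil$ agents as sources. There are $m$ stages of $\lfloor T/m\rfloor$ slots. In each slot of stage $k$, all sources receive $x^{i,k}$ and its label, for a fresh uniform $i\in\{2,\dots,m\}$. Every other sample is the fixed point $x^{1,0}$, whose label is zero.

We run the protocol on every outcome, extending it causally to inadmissible data if necessary. We use its guarantees only on $\mathcal G$.

**Step 3: One agent receives little information.** At least $N/3$ agents are not sources. One of them, say $j$, satisfies

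$$
\mathbb E[\mathbf 1_{\mathcal G}\cdot(\text{number of bits received by }j)]\le3B .
$$

On $\mathcal G$, let $\Pi$ be the list of bits received by $j$, each with its slot and sender. Off $\mathcal G$, let $\Pi$ be a dummy symbol. The list also determines all silences. Each entry can be encoded in $\lceil\log_2(NT)\rceil+2$ bits, including a continuation flag. So the entropy of $\Pi$ satisfies

$$
\mathrm H(\Pi)\le CB\log(NT). \tag{12}
$$

Let $\omega$ denote all the protocol's randomness. Agent $j$'s own data are constant. On $\mathcal G$, the pair $(\Pi,\omega)$ therefore determines all its models.

For $k\ge1$, let $\hat S_k$ be the average of its models during stage $k$, divided by $\varepsilon$ and rounded to the nearest integer. Let $\hat S_0\equiv0$. Define

$$
\epsilon_{i,k}=\Pr\big(\mathcal G,\ \hat S_k(x^{i,k})\ne S_{i,k}\big),
$$

so that $\epsilon_{i,0}=0$. Let $\bar\epsilon$ be the average of $\epsilon_{i,k}$ over $i\ge2$ and $k\ge1$.

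The index drawn in a slot is independent of $U$, $s$ and the model committed in that slot. A wrong integer requires the averaged model to err by at least $\varepsilon/2$. By Jensen's inequality, the protocol's worst-case regret is at least

$$
\frac N2\cdot\frac T2\cdot\frac{\varepsilon^2}4\,\bar\epsilon=\frac{NT\,\bar\epsilon}{800\,n}. \tag{13}
$$

It remains to show that $\bar\epsilon>1/100$.

**Step 4: Accurate models reveal the inputs.** Suppose $\bar\epsilon\le1/100$. We guess $u_{i,k}$ from $\Pi$, $\omega$, $s$ and the suffix $u_{i,>k}$. Conditioning on a suffix is the usual device of augmented indexing arguments [23].

The suffix determines $x^{i,k}$. It also determines two candidates $x(0)$ and $x(1)$ for $x^{i,k-1}$, one for each value of $u_{i,k}$. Accept $a\in\{0,1\}$ if

$$
\hat S_{k-1}(x(a))+s_ka=\hat S_k(x^{i,k}).
$$

If exactly one value is accepted, output it. Otherwise, or if $\Pi$ is the dummy symbol, toss a fair coin.

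When the predictions at the true points $x^{i,k-1}$ and $x^{i,k}$ are both correct, the true value is accepted. Both values can be accepted only if

$$
\hat S_{k-1}(x(0))-\hat S_{k-1}(x(1))=s_k. \tag{14}
$$

No sample anywhere in the network depends on $s_k$ before stage $k$. The left side of (14) is thus independent of $s_k$, so (14) has probability at most $1/2$. The guess is therefore wrong with probability at most

$$
\Pr(\mathcal G^c)+\epsilon_{i,k-1}+\epsilon_{i,k}+\tfrac14 .
$$

The average of this bound over $i$ and $k$ is at most $0.28$.

Apply the chain rule to each row of $U$, from its last bit to its first. Fano's inequality and the concavity of the binary entropy $h_2$ give

$$
\mathrm H(U\mid\Pi,\omega,s)\le m(m-1)\,h_2(0.28)\le\tfrac67\,m(m-1).
$$

Since $U$ consists of $m(m-1)$ uniform bits independent of $(\omega,s)$,

$$
\mathrm H(\Pi)\ge\mathrm I(U;\Pi\mid\omega,s)\ge\frac{m(m-1)}7\ge\frac{d_n^2}{896}.
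$$

For small enough $c$, this contradicts (12). Hence $\bar\epsilon>1/100$, and (13) proves (a).

**Step 5: Proof of (b).** We use Assouad's argument. Apply Step 1 with $NT$ in place of $n$, taking $m$ to be the largest power of two not exceeding $d_{NT}/4$. Let $a=\frac14\sqrt{m/(NT)}$ and draw uniform signs $s_i$. Put

$$
\gamma=\Big(\frac am\sum_is_iH_i,\ 0\Big).
$$

By (11), the target has squared norm at most $1/16$. It takes the value $as_i$ at the input $(H_i,\mathbf 1)$. Draw every input uniformly from these $m$ points, and give it a label in $\{-1,1\}$ with the correct mean.

Flipping one sign changes the law of the entire data set by a Kullback–Leibler divergence of

$$
\frac{NT}{m}\,a\ln\frac{1+a}{1-a}\le\frac3{16}.
$$

By Pinsker's inequality, the total variation distance is below $1/2$. So any model has the wrong sign at any given one of the $m$ points with probability at least $1/4$. The expected regret is at least $NTa^2/4=m/64\ge d_{NT}/512$. ∎
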